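# Agnostic learning of low-rank probability matrices in total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank models are routinely fitted to sparse co-occurrence counts, although the distribution behind the counts is rarely of low rank. We study how well an *arbitrary* $k\times k$ probability matrix can be learned from a number of samples linear in $k$, relative to its $L_1$ distance $\mathrm{OPT}_r$ from the matrices of rank $r$. We present an algorithm that attains error $(2+\gamma)\mathrm{OPT}_r+\varepsilon$ from $k\,(2r/\gamma)^{O(r)}\varepsilon^{-7}$ samples, in time polynomial in the sample size. The factor $2$ is optimal: any smaller factor requires nearly $k^2$ samples. Under the Kesten–Stigum conjecture for stochastic block models, the exponential dependence on the rank is necessary as well. For small $\varepsilon$ and $r\ge3$, the error $2\,\mathrm{OPT}_r+\varepsilon$ then costs $k\,\varepsilon^{-\Theta(r)}$ samples in polynomial time, whereas $k\cdot\mathrm{poly}(r/\varepsilon)$ samples suffice in unlimited time.

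**Keywords:** agnostic learning, low-rank matrices, total variation, cut norm, statistical–computational gaps.

**MSC2020:** 68Q32, 62G05, 68Q17, 62H17.

## 1 Introduction

Many data sets consist of pairs, such as consecutive words, customers and products, or successive states of a process. When each coordinate takes $k$ values, the joint distribution $P$ has $k^2$ entries, and most of them are never observed. The usual remedy is to suppose that $P$ has a small rank $r$. In applications this is only approximately true, so one needs estimators whose error degrades gracefully with the violation.

We measure the violation by
$$\mathrm{OPT}_r(P):=\min\{\|P-B\|_1:\ B\in\mathbb R^{k\times k},\ \operatorname{rank}B\le r\},$$
where $\|\cdot\|_1$ is the entrywise norm. Given $n$ samples from an arbitrary $P$, the task is to compute a matrix $Q$ with
$$\|Q-P\|_1\le\alpha\,\mathrm{OPT}_r(P)+\varepsilon. \tag{1}$$

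Huang, Kakade, Kong and Valiant [1, Section 1] raised the problem of "recovering low-rank approximations to arbitrary probability matrices, in the sparse data regime". In their setting the loss is $L_1$, the rank is constant, and $n=O(k)$. To our knowledge, the efficient estimators available for this setting all assume that $\mathrm{OPT}_r(P)=0$.

### 1.1 Main results

We determine the factors $\alpha$ for which linearly many samples suffice.

| Factor | Samples | Statement |
|---|---|---|
| $\alpha<2$ | more than $k^{2-\delta}$ are needed, for any $\delta>0$ and small enough $\varepsilon$ | Theorem 4.1 |
| $\alpha=2$, unlimited time | $k\cdot\mathrm{poly}(r/\varepsilon)$ suffice | Proposition 4.4 |
| $\alpha=2$, polynomial time | $k\,\varepsilon^{-\Theta(r)}$ | Theorems 3.2, 4.3(a) |
| $\alpha=2+\gamma$, polynomial time | $k\,(2r/\gamma)^{O(r)}\varepsilon^{-7}$ suffice, and $k\,\gamma^{-\Omega(r)}$ are needed | Theorems 3.2, 4.3(a) |
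| any constant $\alpha$, polynomial time | $k\cdot\mathrm{poly}(r/\varepsilon)$ do not suffice | Theorem 4.3(b) |

All upper bounds, and the first lower bound, are unconditional. The lower bounds for polynomial time assume the Kesten–Stigum conjecture. Those in the third and fourth rows concern $r\ge3$ and values of $\gamma,\varepsilon$ that are polynomially small in $r$.

Our estimate is a probability matrix, but it need not have low rank. An estimate of rank at most $r$ can be had with a factor arbitrarily close to $3$ (Corollary 3.3). The algorithm also applies to one trajectory of a Markov chain, with no mixing assumption (Section 3.4).

### 1.2 Overview of related literature

**Matrices of exactly low rank.** Huang et al. [1] learn a class of positive semidefinite probability matrices from $O(k)$ samples. Jain and Orlitsky [2] handle every probability matrix of rank $r$ with $O(kr\varepsilon^{-2}\log^2(r/\varepsilon))$ samples. Chhor, Klopp and Tsybakov [3] adapt to the rank at the cost of logarithmic factors. Zhang and Wang [4] give $L_1$ bounds for low-rank Markov chains. These are the closest earlier results, and their $L_1$ guarantees require the low-rank model to hold exactly.

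**Agnostic density estimation.** The minimum distance estimator of Yatracos [5] attains the factor $3$ for general classes. Bousquet, Kane and Moran [6] showed that improper estimators attain $2$, and that this is optimal for worst-case classes. Nearly optimal sample sizes were obtained in [7]. Applied here, these methods search through exponentially many matrices. We use their principle that an estimate within about $\mathrm{OPT}_r$ of the *best model* is within about $2\,\mathrm{OPT}_r$ of the truth.

**Entrywise low-rank approximation.** Approximation algorithms are known when $P$ is given in full [8, 9]. Their guarantees do not transfer to sparse samples, because the empirical matrix can be at $L_1$ distance almost $2$ from $P$ when $n=O(k)$.

**Regularization and regularity.** Sparse random matrices must be trimmed or reweighted before their spectrum is useful [10, 11]. Grothendieck factorization was used to analyze this in [11, 2]. Our first step learns the weights through a leverage score iteration, in the spirit of Lewis weights [12]. Our second step is an energy increment argument of the kind used for weak regularity [13, 14] and multicalibration [15].

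**Lower bounds.** The Kesten–Stigum conjecture goes back to Decelle et al. [16], and was formulated for general block models by Abbe and Sandon [17]. Lower bounds against low-degree polynomials support it [18, 19]. Theorem 4.1 uses the standard method of matching moments of Poisson mixtures; see [20]. Hiding a signal by cancelling its low-order moments, as we do for Theorem 4.3(b), is familiar from robust statistics [21].

## 2 Preliminaries

### 2.1 Learners

A *probability matrix* has nonnegative entries that sum to one. We observe $n$ independent pairs $(I_t,J_t)\in[k]^2$ with law $P$, and write $F$ for their empirical frequency matrix.

An *$(\alpha,\varepsilon)$-learner for rank $r$* is a randomized algorithm that, for all large $k$ and every $P$, outputs a matrix satisfying (1) with probability at least $2/3$. It is *efficient* if its running time is polynomial in $k$ for fixed $r,\alpha,\varepsilon$. As is customary, we count an exact singular value decomposition (SVD) as a polynomial-time operation.

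### 2.2 Matrix norms

For $D\subseteq[k]^2$, let $A(D):=\sum_{(i,j)\in D}A_{ij}$, and let $A1_D$ be $A$ with the entries outside $D$ set to zero. The cut norm is $\|A\|_\square:=\max_{S,T\subseteq[k]}|A(S\times T)|$. We also use
$$\nu(A):=\min\Big\{\tfrac12\sum_i(c_i+c_i'):\ c,c'\in\mathbb R_{\ge0}^k,\ \ 2x^\top Ay\le\sum_ic_ix_i^2+\sum_jc'_jy_j^2\ \ \forall x,y\Big\}.$$
This is a norm, and
$$\nu(A)\le\|A\|_1,\qquad \nu(A)\le8\|A\|_\square,\qquad \|A\|_1\le\sqrt{\operatorname{rank}A}\ \nu(A). \tag{2}$$

The first inequality follows by taking absolute row and column sums as weights.

The second follows from Grothendieck's factorization theorem (see [22]). It states that $A=D_1MD_2$ with $D_1,D_2$ diagonal, $\operatorname{tr}D_1^2=\operatorname{tr}D_2^2=1$, and $\|M\|_{\rm op}\le K_G\|A\|_{\infty\to1}$. Here $K_G<2$ and $\|A\|_{\infty\to1}\le4\|A\|_\square$.

For the third, take positive feasible weights. The matrix $(A_{ij}/\sqrt{c_ic'_j})$ has operator norm at most one, and hence Frobenius norm at most $\sqrt{\operatorname{rank}A}$. Now apply Cauchy–Schwarz.

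Finally, we use the theorem of Alon and Naor [23]. There are an absolute constant $c_0\in(0,1]$ and a deterministic polynomial-time algorithm that, given $A$, returns $S,T$ with $|A(S\times T)|\ge c_0\|A\|_\square$.

## 3 The algorithm

The algorithm first computes a rough low-rank estimate and then corrects it. The proofs are in Appendix A.

### 3.1 Step 1: Truncating the SVD of a reweighted frequency matrix

This step repeatedly discounts the rows and columns on which the leading singular vectors concentrate.

> **Algorithm 1.** *Input:* $F$ and $r$.
>
> If $2r>k$, return $L=F$. Otherwise, set $w=w'=(1,\dots,1)\in\mathbb R^k$. For $t=1,\dots,k^2$:
>
> 1. Let $W=\operatorname{diag}(w)$ and $W'=\operatorname{diag}(w')$. Compute the rank-$2r$ truncated SVD $U\Sigma V^\top$ of $W^{-1/2}FW'^{-1/2}$, with singular values in decreasing order.
> 2. Record $L_t=W^{1/2}U\Sigma V^\top W'^{1/2}$ and $\sigma_t=\Sigma_{2r,2r}$.
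> 3. Increase each $w_i$ by $\|U_{i,\cdot}\|_2^2/(2r)$, and each $w'_j$ by $\|V_{j,\cdot}\|_2^2/(2r)$.
>
> Return $L=L_t$ for a $t$ that minimizes $(k+t-1)\sigma_t$.

#### 3.1.1 Approximation result

**Proposition 3.1.** *The output $L$ has rank at most $2r$. Every $B$ of rank at most $r$ satisfies $\|B-L\|_1\le16\sqrt r\,\nu(F-B)$.*

#### 3.1.2 Limitations

Combined with (2), Proposition 3.1 gives only a factor $\alpha$ of order $\sqrt r$. What we retain is that the error $B-L$ has small norm and small rank. Its rows and columns can therefore be grouped into a number of clusters that does not depend on $k$, with little loss (Lemma A.1). The second step exploits these clusters without having to find them.

### 3.2 Step 2: Calibration on rectangles

Fix $\gamma,\varepsilon\in(0,1]$, and set
$$\Gamma=68r,\qquad \varepsilon_0=\frac{\varepsilon}{20},\qquad \zeta=\frac{\gamma}{128r},\qquad K=\Big\lceil\frac{\Gamma^3r}{\varepsilon_0^2}\Big\rceil,$$
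$$m=\Big\lceil\frac5\zeta\Big\rceil^{3r}\Big(1+\Big\lceil\log_2\frac\Gamma{\varepsilon_0}\Big\rceil\Big),\qquad \beta=\Big\lceil\frac{80m^2}{c_0\varepsilon}\Big\rceil^{-1},\qquad G=\beta\mathbb Z\cap[-K,K].$$

Let $Z=1+\|L\|_1$. Proposition 3.1 with $B=0$ shows that $Z\le\Gamma/4$. Let $a$ and $b$ be the row and column marginals of the probability matrix $(F_{ij}+|L_{ij}|)/Z$, and put $\mu_{ij}=a_ib_j$.

The correction to $L$ is an entrywise product $\mu\circ q$ with $q\in G^{k\times k}$. For $t\in G$, define the sublevel set
$$\Lambda_t(q):=\{(i,j):-K<q_{ij}<t\}.$$

> **Algorithm 2.** *Input:* $F$, $L$, $r$, $\gamma$ and $\varepsilon$. Start from $q=0$.
>
> 1. Let $R=F-L-\mu\circ q$. For each $t\in G$, apply the Alon–Naor algorithm to $R1_{\Lambda_t(q)}$. Let $D_t$ be the intersection of the returned rectangle with $\Lambda_t(q)$.
> 2. If $|R(D_t)|\ge\beta$ for some $t$, choose one such $t$. Add $\beta\operatorname{sign}R(D_t)$ to every entry of $q$ in $D_t$, and go back to line 1.
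> 3. Otherwise, let $H=\{(i,j):|q_{ij}|=K\}$ and $A=(L+\mu\circ q)1_{H^c}$.
>
> Return $A$ and $Q=A_+/\|A_+\|_1$, where $A_+$ is the entrywise positive part. If $A_+=0$, let $Q$ be uniform.

#### 3.2.1 Approximation result

**Theorem 3.2.** *There is an absolute constant $C$ for which the following holds. Let $P$ be any probability matrix, and let $n\ge k(2r/\gamma)^{Cr}\varepsilon^{-7}$. Algorithms 1 and 2 run in time polynomial in $n$. With probability at least $1-e^{-k}$,*
$$\max\{\|Q-P\|_1,\ \|A-P\|_1\}\le(2+\gamma)\mathrm{OPT}_r(P)+\varepsilon$$
*and $\mathrm{OPT}_r(A)\le(1+\gamma)\mathrm{OPT}_r(P)+\varepsilon$.*

Since $\mathrm{OPT}_r(P)\le1$, replacing both $\gamma$ and $\varepsilon$ by $\varepsilon/2$ gives an efficient $(2,\varepsilon)$-learner with $k(2r/\varepsilon)^{O(r)}$ samples.

The proof compares $\mu\circ q$ with a clustered version of $B-L$. On each pair of clusters, the sign of their difference is determined by a sublevel set of $q$. The stopping rule makes the residual negligible on all such sets. This forces the estimate to lie within about $\|P-B\|_1$ of $B$. The cap $K$ keeps the number of updates independent of $k$, even if $P$ has mass on sets of tiny $\mu$-measure.

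### 3.3 (Optional) Step 3: Returning a matrix of rank $r$

Ban et al. [9] give a randomized $(1+\gamma)$-approximation algorithm for entrywise $L_1$ approximation of rank $r$. It takes time $k^{\mathrm{poly}(r/\gamma)}$ on a given matrix with entries of polynomial bit length.

Apply it to $A$, after rounding $A$ to $L_1$ accuracy $\varepsilon$. By Theorem 3.2, the result is within $(1+\gamma)^2\mathrm{OPT}_r(P)+O(\varepsilon)$ of $A$. The triangle inequality gives the following.

**Corollary 3.3.** *For fixed $r,\gamma,\varepsilon$, there is an efficient $(3+4\gamma,O(\varepsilon))$-learner that uses $O(k)$ samples and outputs a matrix of rank at most $r$.*

### 3.4 Discussion

Independence enters the proof of Theorem 3.2 only through Hoeffding's inequality for $F(D)-P(D)$, with $D$ a fixed set.

Suppose instead that the pairs are the consecutive transitions of a Markov chain with an arbitrary transition matrix $M$. Let $\hat\pi$ be the empirical distribution of the departure states. The Azuma–Hoeffding inequality gives the same tail bound for the random matrix $P=\operatorname{diag}(\hat\pi)M$. The rest of the proof is deterministic. Theorem 3.2 therefore holds for this $P$, whatever the initial state and the mixing time.

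## 4 Lower bounds

In this section the comparison matrices $B$ are always probability matrices. The lower bounds thus remain valid if $\mathrm{OPT}_r$ is defined by minimizing over probability matrices only.

### 4.1 Factors below two

**Theorem 4.1.** *For every $\alpha\in[1,2)$ and $\delta\in(0,1)$ there is an $\varepsilon>0$ such that, for every $r\ge1$, no $(\alpha,\varepsilon)$-learner for rank $r$ uses at most $k^{2-\delta}$ samples.*

The empirical matrix has error $\varepsilon$ from $O(k^2/\varepsilon^2)$ samples, so the exponent $2$ is sharp.

### 4.2 The cost of polynomial time

Let $\Omega$ be a finite set and let $d>0$. Let $w:\Omega^2\to(0,\infty)$ be symmetric, with every row having average one. The associated *stochastic block model* gives $N$ vertices independent uniform labels $\sigma_v\in\Omega$. It then joins each pair $u,v$ independently with probability $d\,w(\sigma_u,\sigma_v)/N$. Write $\lambda_2$ for the operator norm of the matrix $((w(x,y)-1)/|\Omega|)_{x,y\in\Omega}$.

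**Conjecture 4.2 (Kesten–Stigum; see [16, 17]).** *Fix $\Omega,d,w$ with $d\lambda_2^2<1$. Let a randomized polynomial-time algorithm map the graph to a vector $t\in[-1,1]^N$, and let $\bar t_x$ be the average of $t$ over the vertices with label $x$. Then $\max_{x,y}|\bar t_x-\bar t_y|\to0$ in probability as $N\to\infty$.*

This form of the conjecture excludes weak recovery with any constant success probability. We only use it when $d\lambda_2^2\le1/256$.

**Theorem 4.3.** *Assume Conjecture 4.2.*

*(a) Let $r\ge3$ and $0<\gamma\le(30r)^{-4}$. No efficient $(2+\gamma,\gamma^2/128)$-learner for rank $r$ uses at most $k\,\gamma^{-(r-2)/8}$ samples. In particular, if $128\varepsilon\le(30r)^{-8}$, then no efficient $(2,\varepsilon)$-learner uses at most $k\,(128\varepsilon)^{-(r-2)/16}$ samples.*

*(b) For every $\alpha\ge1$ and integer $D\ge1$, there are $r$ and $\varepsilon$ such that no efficient $(\alpha,\varepsilon)$-learner for rank $r$ uses at most $k\,(r/\varepsilon)^D$ samples.*

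These obstructions are computational, as the next result shows.

**Proposition 4.4.** *For all $r$ and $\varepsilon\in(0,1]$ there is a $(2,\varepsilon)$-learner for rank $r$, not necessarily efficient, that uses $k(2r/\varepsilon)^{O(1)}$ samples.*

### 4.3 Discussion

Theorems 3.2 and 4.3(a) match up to a constant factor in the exponent. We have not optimized that constant, or the power $\varepsilon^{-7}$. For a fixed factor $\alpha>2$ and growing $r$, our bounds leave the dependence on $r$ between superpolynomial and $r^{O(r)}$.

## References

1. Q. Huang, S. Kakade, W. Kong, G. Valiant. Recovering structured probability matrices. *ITCS*, 2018.
2. A. Jain, A. Orlitsky. Linear-sample learning of low-rank distributions. *NeurIPS*, 2020.
3. J. Chhor, O. Klopp, A. Tsybakov. Generalized multi-view model: Adaptive density estimation under low-rank constraints. arXiv:2404.17209.
4. A. Zhang, M. Wang. Spectral state compression of Markov processes. *IEEE Trans. Inf. Theory*, 2020.
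5. Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.
6. O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.
7. O. Bousquet, M. Braverman, K. Efremenko, G. Kol, S. Moran. Statistically near-optimal hypothesis selection. *FOCS*, 2021.
8. Z. Song, D. Woodruff, P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. *STOC*, 2017.
9. F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, D. Woodruff. A PTAS for $\ell_p$-low rank approximation. *SODA*, 2019.
10. U. Feige, E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures Algorithms*, 2005.
11. C. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs. *Random Structures Algorithms*, 2017.
12. M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
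13. A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
14. L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
15. Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
16. A. Decelle, F. Krzakala, C. Moore, L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.
17. E. Abbe, C. Sandon. Proof of the achievability conjectures for the general stochastic block model. *Comm. Pure Appl. Math.*, 2018.
18. S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: Community detection and related problems. *FOCS*, 2017.
19. Y. Sohn, A. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
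20. Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
21. I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
22. J. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. *SODA*, 2009.
23. N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

## A Remaining proofs

### A.1 Analyzing Algorithm 1

*Proof of Proposition 3.1.* If $2r>k$, the claim follows from (2). Otherwise, let $c,c'$ attain $\nu(F-B)$. Consider round $t$, and denote the increments of $w$ and $w'$ by $\ell$ and $\ell'$.

For $z\in\mathbb R^{2r}$, put $x=W^{-1/2}Uz$ and $y=W'^{-1/2}Vz$. Then $x^\top Fy=z^\top\Sigma z\ge\sigma_t\|z\|_2^2$. The vectors $z$ with $By=0$ form a subspace of dimension at least $r$. Every unit vector in this subspace satisfies
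$$2\sigma_t\le2x^\top(F-B)y\le\sum_i\frac{c_i(Uz)_i^2}{w_i}+\sum_j\frac{c'_j(Vz)_j^2}{w'_j}.$$
Sum this over $r$ orthonormal vectors in the subspace. By Bessel's inequality,
$$\sigma_t\le\sum_ic_i\frac{\ell_i}{w_i}+\sum_jc'_j\frac{\ell'_j}{w'_j}.$$

Since $\ell_i\le1\le w_i$, we have $\ell_i/w_i\le2\ln(1+\ell_i/w_i)$. These logarithms telescope over the rounds to at most $\ln(1+k^2)\le2\ln(1+k)$. The same holds for $w'$. Consequently,
$$\sum_{t=1}^{k^2}\sigma_t\le8\ln(1+k)\,\nu(F-B).$$
Because $\sum_{t=1}^{k^2}(k+t-1)^{-1}\ge\ln(1+k)$, the selected round has $(k+t-1)\sigma_t\le8\nu(F-B)$.

At the start of round $t$, both $w$ and $w'$ sum to $k+t-1$. The weights $\sigma_tw,\sigma_tw'$ are feasible for $F-L_t$, because the discarded singular values are at most $\sigma_t$. Thus $\nu(F-L)\le8\nu(F-B)$, and so $\nu(B-L)\le9\nu(F-B)$. The claim follows from (2), since $\operatorname{rank}(B-L)\le3r$ and $9\sqrt3<16$. ∎

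### A.2 Analyzing Algorithm 2

#### A.2.1 Clustering a low-rank matrix

**Lemma A.1.** *Let $\Delta$ have rank at most $3r$, with $\|\Delta_{i,\cdot}\|_1\le\Gamma a_i$ and $\|\Delta_{\cdot,j}\|_1\le\Gamma b_j$ for all $i,j$. There are partitions of the rows and of the columns into at most $m$ classes each, and a matrix $\Delta'$ that is a constant multiple of $\mu$ on each resulting block, such that*
$$\|\Delta-\Delta'\|_1\le4(\zeta\|\Delta\|_1+\varepsilon_0).$$

*Proof.* Put $x_i=\Delta_{i,\cdot}/a_i$, with $x_i=0$ if $a_i=0$. These vectors lie in the ball of radius $\Gamma$ of a normed space of dimension at most $3r$.

The vectors of norm at most $\varepsilon_0$ form one class, with center $0$. The others lie in $\lceil\log_2(\Gamma/\varepsilon_0)\rceil$ shells of the form $\{\rho/2<\|x\|_1\le\rho\}$. By the volume bound, each shell is covered by $(1+4/\zeta)^{3r}$ balls of radius $\zeta\rho/2$. This gives at most $m$ classes, and each $x_i$ is within $\zeta\|x_i\|_1+\varepsilon_0$ of its center.

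Let $\mathsf R$ be the linear map that replaces row $i$ of a matrix by $a_i/a(S)$ times the sum of the rows in its class $S$, or by zero if $a(S)=0$. It does not increase $\|\cdot\|_1$. It also fixes the matrix whose $i$th row is $a_i$ times the center of the class of $i$. Hence $\|\Delta-\mathsf R\Delta\|_1\le2(\zeta\|\Delta\|_1+\varepsilon_0)$.

Construct $\mathsf C$ in the same way from the columns of $\Delta$, and put $\Delta'=\mathsf R\mathsf C\Delta$. This matrix has the required form, and
$$\|\Delta-\Delta'\|_1\le\|\Delta-\mathsf R\Delta\|_1+\|\Delta-\mathsf C\Delta\|_1. \qquad ∎$$

#### A.2.2 Termination and concentration

**Lemma A.2.** *Algorithm 2 makes at most $\tau:=K\Gamma/\beta^2$ updates, and it ends with $\mu(H)\le\Gamma/K$. Let $n$ be as in Theorem 3.2. With probability at least $1-e^{-k}$, we have $\|F-P\|_\square\le\beta$, and the final $q$ satisfies*
$$\|(P-L-\mu\circ q)1_{\Lambda_t(q)}\|_\square\le\beta':=2\beta/c_0\qquad\text{for all }t\in G. \tag{3}$$

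*Proof.* An update only changes entries with $|q_{ij}|<K$, so $q$ stays in $G^{k\times k}$. Consider
$$\Phi(q)=2\langle q,F-L\rangle-\sum_{i,j}\mu_{ij}q_{ij}^2.$$
An update on a set $D$ increases $\Phi$ by $2\beta|R(D)|-\beta^2\mu(D)\ge\beta^2$. Moreover, $\Phi(0)=0$ and $2\langle q,F-L\rangle\le2KZ\le K\Gamma$. This bounds the number of updates. Since $\Phi(q)\ge0$ at the end, it also gives $K^2\mu(H)\le K\Gamma$.

An update is specified by a rectangle, a threshold and a sign, so there are at most $N_0=2\cdot4^k|G|$ choices. Let $\mathcal D$ consist of all sets $(S\times T)\cap\Lambda_t(q)$ for which $q$ can be reached from $0$ by at most $\tau$ such updates. This family does not depend on the data. It contains every rectangle, and $|\mathcal D|\le N_0^{\tau+1}$.

By Hoeffding's inequality, $|F(D)-P(D)|\le\beta$ for all $D\in\mathcal D$, except with probability $2N_0^{\tau+1}e^{-2n\beta^2}$. This probability is at most $e^{-k}$ once $n\ge(\tau+2)\beta^{-2}\ln N_0$. Our parameters give
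$$(\tau+2)\beta^{-2}\ln N_0\le k\,(2r/\gamma)^{O(r)}\varepsilon^{-6}\ln^9(3/\varepsilon),$$
so the assumed sample size suffices.

At termination, the Alon–Naor guarantee gives $\|R1_{\Lambda_t(q)}\|_\square\le\beta/c_0$ for all $t$. Adding the sampling error proves (3). ∎

#### A.2.3 Proof of Theorem 3.2

Both $\tau$ and $|G|$ are at most $n$, which gives the running time. We work on the event of Lemma A.2 and write $\eta=\mathrm{OPT}_r(P)$.

**Choosing a comparison matrix.** Let $B^*$ attain $\eta$, and let $p,\hat p$ be the row marginals of $P,F$. Setting a row to zero cannot increase the rank. Optimality therefore implies $\|P_{i,\cdot}-B^*_{i,\cdot}\|_1\le p_i$, and so $\|B^*_{i,\cdot}\|_1\le2p_i$.

The set $S_0=\{i:p_i>2\hat p_i\}$ satisfies $p(S_0)\le2(p-\hat p)(S_0)\le2\beta$. Set these rows of $B^*$ to zero, do the same for the analogous columns, and call the result $B$. With $E=P-B$,
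$$\|E\|_1\le\eta+8\beta. \tag{4}$$

The absolute row and column sums of $B$ are at most four times those of $F$. Hence both $B$ and $\Delta:=B-L$ have absolute row sums at most $\Gamma a_i$ and absolute column sums at most $\Gamma b_j$.

Proposition 3.1 and (2) give $\|\Delta\|_1\le16\sqrt r(\|E\|_1+8\beta)$. Lemma A.1 thus supplies a matrix $\Delta'$ with
$$2\|\Delta-\Delta'\|_1\le\gamma(\|E\|_1+8\beta)+8\varepsilon_0. \tag{5}$$

**Entries in $H$.** The matrix $B$ vanishes wherever $\mu$ does. By the Schur test, $(B_{ij}/\sqrt{\mu_{ij}})$ has operator norm at most $\Gamma$, and hence Frobenius norm at most $\Gamma\sqrt r$. Cauchy–Schwarz and Lemma A.2 give
$$\|B1_H\|_1\le\Gamma\sqrt{r\mu(H)}\le\varepsilon_0,\qquad\text{so}\qquad P(H)\le\|E1_H\|_1+\varepsilon_0. \tag{6}$$

**Entries outside $H$.** Write $Y=\mu\circ q$, and note that $H^c=\Lambda_K(q)$. Consider a block on which $\Delta'=c\mu$. On this block, define
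$$\Psi_{ij}=\begin{cases}0&\text{if }(i,j)\in H,\\ 1&\text{if }(i,j)\notin H\text{ and }q_{ij}<c,\\ -1&\text{otherwise.}\end{cases}$$
Then $\langle\Psi,\Delta'-Y\rangle=\|(\Delta'-Y)1_{H^c}\|_1$.

On each block, $\Psi=2\cdot1_{\Lambda_t(q)}-1_{\Lambda_K(q)}$ for some $t\in G$. There are at most $m^2$ blocks, so (3) yields $\langle\Psi,P-L-Y\rangle\le3m^2\beta'$. Since $\Delta-Y=(P-L-Y)-E$, we obtain
$$\|(\Delta-Y)1_{H^c}\|_1\le\langle\Psi,\Delta-Y\rangle+2\|\Delta-\Delta'\|_1\le\|E1_{H^c}\|_1+\varrho, \tag{7}$$
where $\varrho:=3m^2\beta'+2\|\Delta-\Delta'\|_1$.

**Combining the bounds.** We have $A-B=Y-\Delta$ on $H^c$, and $A=0$ on $H$. By (6) and (7),
$$\|A-B\|_1\le\|E\|_1+\varrho+\varepsilon_0,\qquad \|A-P\|_1\le2\|E1_{H^c}\|_1+\varrho+P(H). \tag{8}$$

Let $s$ be the sum of the entries of $A$. Applying (3) with $t=K$ gives $|s-1|\le P(H)+\beta'$. Write $A=A_+-A_-$. Because $P\ge0$,
$$\|A_+-P\|_1=\|A-P\|_1-\|A_-\|_1.$$
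Moreover,
$$\|Q-A_+\|_1=\big|\|A_+\|_1-1\big|\le|s-1|+\|A_-\|_1.$$
Both $\|Q-P\|_1$ and $\|A-P\|_1$ are therefore at most
$$\|A-P\|_1+|s-1|\ \overset{(6),(8)}{\le}\ 2\|E\|_1+\varrho+2\varepsilon_0+\beta'\ \overset{(4),(5)}{\le}\ (2+\gamma)\eta+32\beta+4m^2\beta'+10\varepsilon_0.$$
Here $32\beta+4m^2\beta'\le40m^2\beta/c_0\le\varepsilon/2$ and $10\varepsilon_0=\varepsilon/2$. The same substitutions in the first part of (8) give $\|A-B\|_1\le(1+\gamma)\eta+\varepsilon$. ∎

#### A.2.4 Proof of Proposition 4.4

Take $\gamma=\varepsilon$, and modify Algorithm 2 as follows. Use $\beta=\lceil80/\varepsilon\rceil^{-1}$. Search exhaustively over all row and column partitions into at most $m$ classes. For each, search over all matrices $\Psi$ that equal $2\cdot1_{\Lambda_t(q)}-1_{\Lambda_K(q)}$ on every block, with $t$ depending on the block. These include $\pm1_{\Lambda_K(q)}$. Whenever $\langle\Psi,R\rangle\ge\beta$, replace $q$ by $q+\beta\Psi$.

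Each update again increases $\Phi$ by at least $\beta^2$. There are at most $m^{2k}|G|^{m^2}$ choices of update, and the logarithm of this number is $O(k\log m)$ for large $k$. Apply the union bound of Lemma A.2 to all reachable $\Psi$ and all rectangles. With $k(2r/\varepsilon)^{O(1)}$ samples, it gives $\|F-P\|_\square\le\beta$, and $\langle\Psi,P-L-Y\rangle\le2\beta$ for every $\Psi$ available at termination.

Section A.2.3 now applies with both $3m^2\beta'$ and $\beta'$ replaced by $2\beta$. The error is at most $2\eta+2\varepsilon$, and it remains to halve $\varepsilon$. ∎

### A.3 Proof of Theorem 4.1

Fix an integer $J$ with $\delta(J+1)>2$.

**Two laws with equal moments.** For large $y$, take the nodes $x_0=-1$, $x_1=0$, and $x_j=y^{j-1}$ for $2\le j\le J+1$. The divided difference weights $\pi_j=1/\prod_{l\ne j}(x_j-x_l)$ alternate in sign. They satisfy $\sum_j\pi_jx_j^s=0$ for $0\le s\le J$.

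Let $X$ and $X'$ take values in the even-indexed and odd-indexed nodes respectively, with probabilities proportional to $|\pi_j|$. Their first $J$ moments then agree.

Put $\Pi=\prod_{l\ge2}x_l$. As $y\to\infty$, we have $\Pi|\pi_0|\to1$ and $\Pi|\pi_1|=1$. For $j\ge2$,
$$\Pi|\pi_j|x_j\sim\prod_{2\le l<j}(x_l/x_j),$$
which is $1$ for $j=2$ and tends to $0$ for $j>2$. Hence $\mathbb E|X|\to2$, $\mathbb E|X+1|\to1$ and $\mathbb E|X'|\to0$. Since $\alpha<2$, we can fix $y$ such that
$$\kappa:=\mathbb E|X|-\alpha\mathbb E|X+1|-(\alpha+1)\mathbb E|X'|>0.$$
Set $\theta=y^{-J}$ and $\varepsilon=\theta\kappa/4$.

**A learner separates the two laws.** Let $V_{ij}=1+(-1)^i\theta X_{ij}\in[0,2]$, where the $X_{ij}$ are independent copies either of $X$ or of $X'$. Let $P=V/\|V\|_1$, and let $U$ be the uniform probability matrix. We have $\|V\|_1/k^2\to1$ in probability. The following bounds hold up to terms that vanish in probability.

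- Under $X'$, we have $\mathrm{OPT}_r(P)\le\|P-U\|_1=\theta\mathbb E|X'|$. A successful output satisfies $\|Q-U\|_1\le(\alpha+1)\theta\mathbb E|X'|+\varepsilon$.
- Under $X$, the rank-one probability matrix proportional to $1-(-1)^i\theta$ shows that $\mathrm{OPT}_r(P)\le\theta\mathbb E|X+1|$. A successful output satisfies $\|Q-U\|_1\ge\theta\mathbb E|X|-\alpha\theta\mathbb E|X+1|-\varepsilon$.

The second bound exceeds the first by $\theta\kappa/2$. A learner therefore yields a test with error at most $1/3+o(1)$ under each hypothesis.

**The samples do not separate them.** Let $n=\lfloor k^{2-\delta}\rfloor$ and $u=2n/k^2$. Draw conditionally independent counts with laws $\mathrm{Poi}(uV_{ij})$. With probability tending to one their total is at least $n$. Listing the counted pairs in random order then supplies $n$ independent samples from $P$.

A single count equals $t$ with probability
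$$\sum_{l\ge0}\frac{(-1)^lu^{t+l}\,\mathbb EV_{ij}^{t+l}}{t!\,l!}.$$
By moment matching, its two laws are at $L_1$ distance at most $\sum_{s>J}(4u)^s/s!=O(u^{J+1})$. The counts are independent under each hypothesis. Their joint laws are thus at distance $O(k^2u^{J+1})=o(1)$, which rules out the test. ∎

### A.4 Proof of Theorem 4.3

We first give a general reduction, and then construct the two instances.

#### A.4.1 Reduction from community detection

Expectations of functions on $\Omega^2$ refer to the uniform distribution.

**Lemma A.3.** *Let $\alpha\ge1$ and $\kappa,\lambda>0$. Suppose that $f,g:\Omega^2\to[-1,1]$ are symmetric matrices with the following properties.*

1. *The matrix with entries $1+\theta f(x,y)$ has rank at most $r$ for every $\theta$. Moreover, $f$ and $-f$ have the same distribution.*
2. *The matrix $(f-g)/|\Omega|$ has zero row sums and operator norm at most $\lambda$.*
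3. *$\mathbb E|f|-(\alpha-1)\mathbb E|g|\ge\kappa$.*

*Under Conjecture 4.2, no efficient $(\alpha,\kappa^2/128)$-learner for rank $r$ uses at most $k/\lambda^2$ samples.*

*Proof.* Suppose that such a learner exists. Note that $\kappa\le1$, and set
$$p=\kappa/8,\qquad\theta=\kappa/32,\qquad\varepsilon=\theta\kappa/4=\kappa^2/128,\qquad d=4/\lambda^2.$$
The block model with $w=1+\theta(f-g)$ has $d\lambda_2^2\le4\theta^2\le1/256$.

Let $k=\lfloor N/2\rfloor$, $n=\lfloor k/\lambda^2\rfloor$ and $\Lambda=2d/N$. Designate $k$ vertices as rows and $k$ others as columns. We write $f_{ij}$ and $g_{ij}$ for the values at the labels of row $i$ and column $j$, and $\operatorname{avg}$ for an average over all $k^2$ pairs.

**The recovery algorithm.** Give each edge between a row and a column an independent multiplicity $1+\mathrm{Poi}(\Lambda)$. List the resulting pairs in random order, and pass the first $n$ to the learner. If there are fewer than $n$, output zero.

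From the learner's output $Q$, form $T$ by clipping each $k^2Q_{ij}-1$ to $[-1,1]$. Output a uniformly chosen row or column of $T$, extended by zero to all vertices.

**An ideal experiment.** We first analyze $T$ when the counts are generated differently. Let $\xi_{ij}$ be independent $\mathrm{Bernoulli}(p)$ variables, and put
$$W_{ij}=\theta f_{ij}-\theta g_{ij}\xi_{ij}/p\in[-\tfrac12,\tfrac12].$$
Draw conditionally independent Poisson counts with means $u_{ij}=d(1+W_{ij})/N\le\Lambda$. Their total lies in $[n,dk]$ with probability tending to one. The learner then receives independent samples from the probability matrix $P\propto1+W$.

Below, $o(1)$ denotes terms that vanish in probability. We have $\operatorname{avg}W=o(1)$ and $\operatorname{avg}f=o(1)$. The probability matrix $B\propto1+\theta f$ therefore shows that $\mathrm{OPT}_r(P)\le\theta\mathbb E|g|+o(1)$. Clipping does not increase the distance to $W$. So, with probability at least $2/3-o(1)$,
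$$\operatorname{avg}|T-W|\le\alpha\theta\mathbb E|g|+\varepsilon+o(1). \tag{9}$$

The learner sees too few samples to locate the entries with $\xi_{ij}=1$. To make this precise, condition on the labels and on its internal randomness. There are then at most $k^{2n}=e^{O(k\log k)}$ possible matrices $T$. For each fixed one, Hoeffding's inequality shows that $\operatorname{avg}|T-W|$ is within $k^{-1/4}$ of its mean over $\xi$, except with probability $2e^{-k^{3/2}/2}$. By a union bound, this holds for all of them at once with probability tending to one.

For real $x,y$ we have
$$\mathbb E_\xi|y+x\xi/p|=(1-p)|y|+|py+x|\ge(1-2p)|y|+|x|.$$
Together with (9) and property 3, this gives
$$(1-2p)\operatorname{avg}|T-\theta f|\le\theta(\mathbb E|f|-\kappa)+\varepsilon+o(1).$$

Let $\varphi=\operatorname{sign}f$. Then $|T_{ij}-\theta f_{ij}|\ge\theta|f_{ij}|-T_{ij}\varphi_{ij}$. It follows that
$$(1-2p)\operatorname{avg}(T\circ\varphi)\ge\theta(\kappa-2p)-\varepsilon-o(1)=\theta\kappa/2-o(1).$$
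Put $\kappa'=\theta\kappa/3$. For large $N$, the event
$$\mathcal E=\{\text{the total count lies in }[n,dk]\text{, and }\operatorname{avg}(T\circ\varphi)\ge\kappa'\}$$
thus has probability at least $1/2$ in the ideal experiment.

**Transfer to the graph.** The event $\mathcal E$ does not refer to $\xi$. Given the labels, the counts are independent in both experiments. Fix an entry, with Poisson mean $u$. Its edge probability in the graph is $\bar u=\mathbb E_\xi u$. For large $N$,
$$\mathbb E_\xi e^{-u}\le1-\bar u+\Lambda^2/2\le e^{\Lambda^2}(1-\bar u).$$
For $t\ge1$,
$$\mathbb E_\xi\frac{e^{-u}u^t}{t!}\le e^{\Lambda}\cdot\bar u\,\frac{e^{-\Lambda}\Lambda^{t-1}}{(t-1)!}.$$
The left-hand sides are the ideal probabilities of the counts $0$ and $t$. The right-hand sides are $e^{\Lambda^2}$ and $e^\Lambda$ times the actual probabilities.

When the total count is at most $dk$, the likelihood ratio is therefore at most $\exp(k^2\Lambda^2+dk\Lambda)\le e^{2d^2}$. Hence $\mathcal E$ has probability at least $e^{-2d^2}/2$ in the actual experiment. This bound does not depend on $N$.

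**Extracting a vector.** Let $\varphi_1(y)=\mathbb E_x\varphi(x,y)$ and $\varphi_0(x,y)=\varphi(x,y)-\varphi_1(y)$. By property 1, $\varphi_1$ has mean zero. So does $\varphi_0(\cdot,y)$ for each $y$. Both are bounded by $2$ in absolute value.

On $\mathcal E$, either $\operatorname{avg}(T\circ\varphi_0)$ or $\operatorname{avg}(T\circ\varphi_1)$ is at least $\kappa'/2$. Consider the columns of $T$ in the first case, and its rows in the second. At least a fraction $\kappa'/8$ of these vectors $t$ satisfy
$$\frac1k\sum_vt_v\psi(\sigma_v)\ge\frac{\kappa'}4$$
for some mean-zero $\psi:\Omega\to[-2,2]$.

Each label occurs $(1+o(1))N/|\Omega|$ times. Such a vector therefore has $\mathbb E_x[\psi(x)\bar t_x]\ge\kappa'/8-o(1)$, and hence $\max_{x,y}|\bar t_x-\bar t_y|\ge\kappa'/8-o(1)$. The recovery algorithm outputs one with probability bounded away from zero. This contradicts Conjecture 4.2. ∎

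#### A.4.2 Proof of Theorem 4.3(a)

We subtract a rapid oscillation from an inner product. This lowers the $L_1$ norm by a polynomially small amount, while the operator norm of the oscillation is exponentially small in $r$.

Let $M$ be the largest odd integer that is at most $(96r^2\gamma)^{-1/4}$. The assumption on $\gamma$ implies $M\ge5$ and
$$M\ge\tfrac35(96r^2\gamma)^{-1/4}\ge\gamma^{-1/8}.$$
Put $\ell=r-2$, $\omega=2\pi/M$, $J=(2\ell+1)M^2$ and $J_0=(J-1)/2$. Let
$$\Omega=\{-\tfrac{M-1}2,\dots,\tfrac{M-1}2\}^\ell\times\{-J_0,\dots,J_0\}.$$
For labels $(u,s)$ and $(v,t)$, define
$$z=\langle u,v\rangle+s+t,\qquad f=\frac z{2J},\qquad g=\frac{z-\sin\omega z}{2J}.$$
We have $|\langle u,v\rangle|\le J_0/2$. Thus $|z|\le5J/4$, and $|f|,|g|\le1$. We verify the three properties in Lemma A.3.

**Property 1.** The function $1+\theta f$ is a sum of $\ell$ products, a function of $s$, and a function of $t$. Its rank is at most $\ell+2=r$. Negating $u$, $s$ and $t$ negates $f$.

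**Property 2.** The sum of $\sin\omega z$ over $t$ vanishes because $M$ divides $J$. The matrix $e^{\mathrm i\omega z}/|\Omega|$ is a tensor product of two matrices. One is the Fourier matrix of $\mathbb Z_M^\ell$ divided by $M^\ell$, which has norm $M^{-\ell/2}$. The other has rank one and norm one. Taking the entrywise imaginary part does not increase the norm, so we may use $\lambda=M^{-\ell/2}$.

**Property 3.** Since $z$ is an integer, $|\sin\omega z|\le|z|$. Consequently,
$$|f|-|g|=\frac{\operatorname{sign}(z)\sin\omega z}{2J}.$$
Fix $x=\langle u,v\rangle+t$, and sum the numerator over $s$. If $|x|>J_0$, the sign is constant and the sum vanishes.

Suppose that $|x|\le J_0$. We use the identity
$$\sum_{j=1}^h\sin\omega j=\frac{\cos(\omega/2)-\cos(\omega(h+1/2))}{2\sin(\omega/2)}$$
at $h=J_0\pm x$. Because $\omega J/2$ is an odd multiple of $\pi$, it gives
$$\sum_{s=-J_0}^{J_0}\operatorname{sign}(x+s)\sin(\omega(x+s))=\frac{\cos(\omega/2)+\cos\omega x}{\sin(\omega/2)}. \tag{10}$$
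The right-hand side is nonnegative because $M$ is odd.

With probability at least $1/3$ we have $|t|\le J_0/2$, and then $|x|\le J_0$ for all $u,v$. Also, $\mathbb E\,e^{\mathrm i\omega\langle u,v\rangle}=M^{-\ell}\le1/5$. For each such $t$, the average of (10) over $u,v$ is therefore at least $\cos(\pi/5)-1/5\ge1/2$. Using $J\le2rM^2$, we conclude that
$$\mathbb E|f|-\mathbb E|g|\ge\frac1{2J}\cdot\frac1J\cdot\frac13\cdot\frac12\ge\frac1{48r^2M^4}\ge2\gamma.$$
Since $\mathbb E|g|\le1$, property 3 holds with $\alpha=2+\gamma$ and $\kappa=\gamma$.

Lemma A.3 now applies, and $\lambda^{-2}=M^{r-2}\ge\gamma^{-(r-2)/8}$. The statement for $\alpha=2$ follows by taking $\gamma=\sqrt{128\varepsilon}$. ∎

#### A.4.3 Proof of Theorem 4.3(b)

Fix $\alpha$ and $D$, and let $\ell$ be large. Implied constants may depend on $\alpha$ and $D$. Put $c=16\alpha D$ and $\rho=c/\sqrt\ell\le1$. On $\Omega=\{-1,1\}^\ell$, let $f_0(x)=\ell^{-1/2}\sum_jx_j$. Khintchine's inequality gives $\mathbb E|f_0|\ge1/2$.

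**Cancelling the low-degree coefficients.** Bernstein's inequality states that $|h'(0)|\le(2D/\rho)\max_{[-\rho,\rho]}|h|$ for every polynomial $h$ of degree at most $2D$. By the Hahn–Banach and Riesz theorems, there is thus a signed measure $\chi$ on $[-\rho,\rho]$ with $\int h\,d\chi=h'(0)/\sqrt\ell$ for all such $h$. Its total variation is at most $2D/c=1/(8\alpha)$. Define
$$g_0(x)=\int\prod_{j=1}^\ell(1+yx_j)\,d\chi(y).$$

Each product is nonnegative with mean one, so $\mathbb E|g_0|\le1/(8\alpha)$. The Fourier coefficient of $g_0$ at $S\subseteq[\ell]$ is $\int y^{|S|}d\chi(y)$. It equals that of $f_0$ when $|S|\le2D$. Otherwise it is at most $\rho^{2D+1}$ in absolute value. In particular, $\mathbb Eg_0=0$.

**Truncation.** The inequality $1+yx_j\le e^{yx_j}$ and Minkowski's inequality give $\mathbb E|g_0|^s\le e^{s^2c^2/2}$ for $s\ge1$. Let $g_1$ be $g_0$ clipped to $[-\sqrt\ell,\sqrt\ell]$. Taking $s=2D+2$, we find
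$$\mathbb E|g_0-g_1|\le\ell^{-(s-1)/2}\,\mathbb E|g_0|^s=O(\ell^{-D-1/2}).$$
Put $g_2=g_1-\mathbb Eg_1$. For large $\ell$, we have $|g_2|\le2\sqrt\ell$ and $\mathbb E|g_2|\le1/(4\alpha)$. Moreover, $f_0-g_2$ has mean zero, and all its Fourier coefficients are $O(\ell^{-D-1/2})$.

**Applying the reduction.** Define
$$f(x,x')=\frac{f_0(x\circ x')}{2\sqrt\ell},\qquad g(x,x')=\frac{g_2(x\circ x')}{2\sqrt\ell}.$$
Property 1 of Lemma A.3 holds with $r=\ell+1$. The eigenvalues of $(f-g)/|\Omega|$ are the Fourier coefficients of $(f_0-g_2)/(2\sqrt\ell)$. Property 2 thus holds with $\lambda=O(\ell^{-D-1/2})$. Property 3 holds with $\kappa=1/(8\sqrt\ell)$.

The lemma excludes efficient learners with $\varepsilon=1/(8192\ell)$ and $k/\lambda^2$ samples. Finally, $\lambda^{-2}$ grows at least as fast as $\ell^{2D+1}$, whereas $(r/\varepsilon)^D=O(\ell^{2D})$. Taking $\ell$ large enough completes the proof. ∎
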